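\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\extr}{\mathrm{extr}}

\title{Linear programming applied to MaxRank:\\
a short proof of polynomial time solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Fercoq's theorem that the MaxRank problem, an ergodic
control problem with exponentially many actions arising in link spam detection,
can be solved in polynomial time. We write the subsolutions of the dynamic
programming equation as an explicit linear system of polynomial size. A first
linear program over this system gives the optimal cost. We then solve one more
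program per page, and an averaging argument shows that one of these returns a
bias vector, hence an optimal strategy. The only result we quote for this is
that explicitly given linear programs can be solved in polynomial time. The
damping factor is part of the input and may be any rational number in $[0,1]$.
\end{abstract}

\section{Introduction}

The PageRank of Brin and Page~\cite{BP} scores a web page by the fraction of
time that a random surfer spends on it. Since this score can be inflated by
adding hyperlinks, a search engine may wish to ignore some of them. In the
MaxRank model of Fercoq~\cite{F}, the surfer decides which hyperlinks to keep and
where teleportation is allowed. He pays for visiting known spam pages and for
discarding hyperlinks, and he minimizes his long run average cost.

Markov decision processes with explicitly listed actions are classically solved
by linear programming~\cite{Manne,Put}. In PageRank optimization, however, an
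action is a set of hyperlinks, so that the list is exponentially long. Cs\'aji,
Jungers and Blondel~\cite{CJB} overcame this for the PageRank of a single page,
without removal penalties, by adding one state per controlled hyperlink. Fercoq,
Akian, Bouhtou and Gaubert~\cite{FABG} introduced well-described Markov decision
processes, whose actions are given by separation oracles, and showed that they
are solvable in polynomial time. More recently, Zhong and Ye~\cite{ZY} built
linear programs for robust processes with polyhedral data, of polynomial size
when the discount factor is fixed.

The main theoretical result of~\cite{F}, its Proposition~2, is that the MaxRank
problem is well-described and polynomial time solvable. The proof there, which is
the only one we know of, determines the extreme points of an action polytope by
disjunctive programming~\cite{Balas}. It then applies Theorem~3 of~\cite{FABG},
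which treats multichain processes through the theory of optimization with
separation oracles~\cite{GLS}. The existence of a bias vector is drawn from the
theory of unichain processes~\cite{Put}. Value iteration, which is also studied
in~\cite{F} and remains the method of choice on large graphs, does not give the
theorem: its iteration bound grows like $1/(1-\alpha)$, where $\alpha$ is the
damping factor.

In this paper, we prove the same result (Theorem~\ref{thm:main}) directly. The
exponential number of actions is removed by a formula for the mean of the $k$
smallest coordinates of a vector (Proposition~\ref{prop:linear}). The dynamic
programming equation is then solved by $n+1$ ordinary linear programs, where $n$
is the number of pages (Proposition~\ref{prop:bias}). The algorithm and its
analysis, which make up Section~\ref{sec:lp}, use no action polytope, no oracle,
no duality theorem and no classification of the states of Markov chains. They
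apply without change to $\alpha=1$. Section~\ref{sec:poly} recovers the
polyhedral form in which the result is stated in~\cite{F}.

The ingredients are classical, and our contribution is to combine them into this
proof. The formula for the $k$ smallest coordinates is that of Ogryczak and
Tamir~\cite{OT}; see also Rockafellar and Uryasev~\cite{RU}. Maximizing over
subsolutions is the dual form of Manne's linear program~\cite{Manne,Put}. The
ideas of taking the largest subsolution that vanishes at a given point, and of
averaging subsolutions, come from weak KAM theory, where they serve to study the
Ma\~n\'e potential and the Aubry set~\cite{FS,Zav}. For stochastic control, the
related notion of critical node is developed by Akian and Gaubert~\cite{AG}, and
the existence of a bias in communicating processes goes back to
Bather~\cite{Bather}. None of these results is assumed below.

\section{The MaxRank problem}\label{sec:model}

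We first recall the model of~\cite{F}. The pages form the set
$[n]=\{1,\dots,n\}$. Page $x$ points to the pages of $\mathcal F_x\subseteq[n]$,
and $D_x=|\mathcal F_x|$. The other data are an integer $N\in[n]$, a damping
factor $\alpha\in[0,1]$, a penalty factor $\gamma$ and a priori costs $c'_x$. We
write $u(K)\in\R^n$ for the uniform probability vector on a nonempty set
$K\subseteq[n]$.

An \emph{action} at page $x$ is a pair $(I,J)$, where $I\subseteq[n]$ is a set of
$N$ teleportation targets and $J\subseteq\mathcal F_x$ is the set of hyperlinks
kept. The next page is drawn from
\[
p(I,J)=\begin{cases}
\alpha\,u(J)+(1-\alpha)\,u(I)&\text{if }J\neq\emptyset,\\
u(I)&\text{if }J=\emptyset,
\end{cases}
\]
and the cost of the action is $c_{x,|J|}$, where
\[
c_{x,d}=c'_x+\gamma\,\frac{D_x-d}{D_x},\qquad 0\le d\le D_x .
\]
When $D_x=0$, the fraction may be given any fixed rational value. Indeed, the
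proofs hold for an arbitrary rational table $(c_{x,d})$. Denoting by $X_t$ the
page visited at time $t$, the \emph{MaxRank problem} is
\begin{equation}\label{eq:pb}
\inf\ \limsup_{T\to\infty}\ \frac1T\,\E\sum_{t=0}^{T-1}c_{X_t,|J_t|},
\end{equation}
where the actions $(I_t,J_t)$ may be randomized and may depend on the whole past.

In~\cite{F}, the problem is also put in a polyhedral form. For $0\le d\le D_x$,
set
\[
(F_{x,d},k_d)=\begin{cases}(\mathcal F_x,\,d)&\text{if }d\ge1,\\
([n],\,N)&\text{if }d=0.\end{cases}
\]
Thus a surfer who keeps $d$ hyperlinks clicks uniformly among $k_d$ pages of
$F_{x,d}$. Let $Z$ be the set of probability vectors on $[n]$ with entries at
most $1/N$. Let $\mathcal P_x$ be the polytope of pairs $(\sigma,\nu)$, with
$\sigma$ a probability vector on $\{0,\dots,D_x\}$, for which there are vectors
$w^0,\dots,w^{D_x}\in\R^n$ such that
\begin{equation}\label{eq:w}
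\nu=\sum_d w^d,\qquad \sum_j w^d_j=\sigma^d,\qquad
0\le w^d_j\le\frac{\sigma^d}{k_d},\qquad w^d_j=0\ \text{ if }j\notin F_{x,d}.
\end{equation}
In the \emph{polyhedral MaxRank problem}, the actions at $x$ are the triples
$(\sigma,\nu,z)\in\extr(\mathcal P_x)\times\extr(Z)$, where $\extr$ denotes the
set of extreme points. The cost is $\sum_d\sigma^dc_{x,d}$, the next page is
drawn from $\alpha\nu+(1-\alpha)z$, and the criterion is again the average cost.

\begin{defn}[\cite{FABG}]
A finite Markov decision process whose actions are vectors is
\emph{well-described} if the costs and transition probabilities are rational
linear functions of the action, and if the convex hull of each action set
is defined by rational inequalities of encoding length at most a given $\phi$ and
has a polynomial time separation oracle. Such an oracle decides whether a
rational point is in the hull and, if it is not, returns a separating hyperplane.
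\end{defn}

\begin{thm}[Proposition~2 of~\cite{F}]\label{thm:main}
Let $\alpha$, $\gamma$ and $c'_1,\dots,c'_n$ be rational.
\begin{enumerate}
\item[(i)] The value of Problem~\eqref{eq:pb} and an optimal deterministic
stationary strategy can be computed exactly, in time polynomial in the encoding
length of the data.
\item[(ii)] The same value and strategy solve the polyhedral MaxRank problem. The
latter is well-described, with $\phi$ polynomial in $n$.
\end{enumerate}
\end{thm}

\section{The linear programming algorithm}\label{sec:lp}

In this section, we prove part (i). We use one external result
(Khachiyan~\cite{Kh}; see~\cite[Theorem~13.4]{Sch}): \emph{an explicitly given
rational linear program that is feasible and has a bounded objective has an
optimal solution, and one can be computed in time polynomial in the encoding
length of the program.}

Let $m_{x,d}(v)$ be the mean of the $k_d$ smallest coordinates $v_j$,
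$j\in F_{x,d}$, of a vector $v\in\R^n$. The dynamic programming operator $B$ is
given by
\begin{equation}\label{eq:B}
B_x(v)=\min_{I,J}\big\{c_{x,|J|}+p(I,J)\cdot v\big\}
=\min_{0\le d\le D_x}\big\{c_{x,d}+\alpha\,m_{x,d}(v)+(1-\alpha)\,m_{x,0}(v)\big\}.
\end{equation}
The second equality holds because, once $|J|=d$ is fixed, it is best to put in
$I$ the $N$ pages of $[n]$, and in $J$ the $d$ pages of $\mathcal F_x$, on which
$v$ is smallest. Hence sorting yields $B_x(v)$ and a minimizing action, which we
call \emph{greedy} for $v$. Each $B_x$ is a minimum of affine functions whose
linear parts are probability vectors. So it is nondecreasing and concave, and
adding a constant to all the coordinates of $v$ adds this constant to $B_x(v)$.

We say that $(\lambda,v)\in\R\times\R^n$ is a \emph{subsolution} if
\begin{equation}\label{eq:sub}
\lambda+v_x\le B_x(v),\qquad\forall x\in[n].
\end{equation}
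It is a \emph{solution}, and $v$ is a \emph{bias}, if all these inequalities are
equalities. The following standard observation shows that it is enough to compute
a solution.

\begin{prop}\label{prop:verif}
If $(\lambda,v)$ is a solution, then for every initial distribution, $\lambda$ is
the value of Problem~\eqref{eq:pb} and playing a greedy action for $v$ at each
page is optimal.
\end{prop}

\begin{proof}
Under any strategy, the definition of $B$ gives
$\lambda+\E\,v_{X_t}\le\E\,c_{X_t,|J_t|}+\E\,v_{X_{t+1}}$, with equality for
greedy actions. Sum over $0\le t<T$ and divide by $T$. The terms in $v$ telescope
to $O(1/T)$.
\end{proof}

The next proposition describes the subsolutions by polynomially many linear
constraints.

\begin{prop}\label{prop:linear}
A pair $(\lambda,v)$ is a subsolution if and only if there are real numbers
$\theta_{x,d}$, $y_{x,d}$ and $s_{x,d,j}$ such that, for all $x\in[n]$ and
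$0\le d\le D_x$,
\begin{subequations}\label{eq:sys}
\begin{align}
&s_{x,d,j}\ge0,\qquad s_{x,d,j}\ge\theta_{x,d}-v_j,
   \qquad\forall j\in F_{x,d},\label{eq:sysa}\\
&y_{x,d}=\theta_{x,d}-\frac1{k_d}\sum_{j\in F_{x,d}}s_{x,d,j},\label{eq:sysb}\\
&\lambda+v_x\le c_{x,d}+\alpha\,y_{x,d}+(1-\alpha)\,y_{x,0}.\label{eq:sysc}
\end{align}
\end{subequations}
\end{prop}

\begin{proof}
Fix $x$ and $d$, and drop these indices. Under \eqref{eq:sysa}--\eqref{eq:sysb},
every probability vector $q$ on $F$ with entries at most $1/k$ satisfies
\begin{equation}\label{eq:q}
q\cdot v\ \ge\ \sum_{j\in F}q_j(\theta-s_j)\ \ge\
\theta-\frac1k\sum_{j\in F}s_j\ =\ y .
\end{equation}
Taking $q$ uniform on the $k$ smallest coordinates gives $y\le m(v)$. Moreover,
$y=m(v)$ is achieved by taking for $\theta$ the $k$th smallest coordinate and
$s_j=\max(\theta-v_j,0)$. Since $\alpha$ and $1-\alpha$ are nonnegative,
\eqref{eq:sys} can therefore be satisfied if and only if \eqref{eq:sysc} holds
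with every $y_{x,d}$ equal to $m_{x,d}(v)$. By~\eqref{eq:B}, this
is~\eqref{eq:sub}.
\end{proof}

The two following problems are thus linear programs with $O(n^3)$ variables and
constraints:
\begin{align}
\lambda^*=\ &\max\{\lambda:\ (\lambda,v)\text{ is a subsolution}\},
  \tag{$L$}\label{eq:L}\\
&\max\Big\{\sum_{x}v_x:\ (\lambda^*,v)\text{ is a subsolution and }v_r=0\Big\},
  \qquad r\in[n].\tag{$L_r$}\label{eq:Lr}
\end{align}

\begin{prop}\label{prop:bias}
The programs \eqref{eq:L} and \eqref{eq:Lr} have optimal solutions. If $v^r$ is
any optimal solution of \eqref{eq:Lr} for each $r\in[n]$, then at least one of
the pairs $(\lambda^*,v^r)$ is a solution.
\end{prop}

\begin{proof}
Let $C=\max_xc_{x,0}$, let $(\lambda,v)$ be a subsolution and let $r\in[n]$. At a
page $x$ where $v$ is largest, an action with $J=\emptyset$ and $r\in I$ gives
$\lambda+v_x\le C+((N-1)v_x+v_r)/N$, that is,
\[
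\lambda+\frac{\max_jv_j-v_r}{N}\le C .
\]
This bounds the objectives of \eqref{eq:L} and \eqref{eq:Lr} from above. The pair
$(\min_{x,d}c_{x,d},0)$ is feasible for \eqref{eq:L}. If $(\lambda^*,v)$ is
optimal for \eqref{eq:L}, subtracting $v_r$ from all the coordinates of $v$ gives
a feasible point of \eqref{eq:Lr}. So all the optima exist.

For the pair $(\lambda^*,v^r)$, inequality~\eqref{eq:sub} is an equality at every
page $x\ne r$. Otherwise we could slightly increase $v^r_x$, which decreases no
coordinate of $B(v^r)$, and get a better feasible point of \eqref{eq:Lr}.

Hence, if none of the $n$ pairs is a solution, then for each $r$ the inequality
at page $r$ is strict for $v^r$. Let $\bar v=\frac1n\sum_rv^r$. By concavity,
\[
B_x(\bar v)\ \ge\ \frac1n\sum_rB_x(v^r)\ >\ \lambda^*+\bar v_x,
\qquad\forall x\in[n],
\]
the strict inequality coming from the term $r=x$. Then
$(\lambda^*+\varepsilon,\bar v)$ is a subsolution for some $\varepsilon>0$, which
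contradicts the definition of $\lambda^*$.
\end{proof}

\begin{algorithm}[ht]
\caption{Exact solution of the MaxRank problem}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $\lambda^*$ by solving \eqref{eq:L}, written with the
constraints~\eqref{eq:sys}.
\STATE For each $r\in[n]$, compute an optimal solution $v^r$ of \eqref{eq:Lr} in
the same way.
\STATE Using~\eqref{eq:B}, find $r$ such that $\lambda^*+v^r_x=B_x(v^r)$ for all
$x$.
\STATE Return $\lambda^*$, the bias $v^r$, and a greedy action for $v^r$ at each
page.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Algorithm~\ref{alg} is correct by Propositions~\ref{prop:verif}
and~\ref{prop:bias}. Program \eqref{eq:L} has polynomial encoding length, so it
is solved in polynomial time, and $\lambda^*$ has polynomial encoding length. The
same then holds for each of the $n$ programs \eqref{eq:Lr} and for its computed
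solution. The last two steps only involve sorting, averaging and comparing.
\end{proof}

When $\alpha<1$, the vector returned is the one used in~\cite{F} to detect spam,
because the bias is then unique up to an additive constant. Indeed, two biases
$v,v'$ share the same $\lambda$ by Proposition~\ref{prop:verif}. Shift them so
that $m_{x,0}(v)=m_{x,0}(v')=0$, a condition that does not depend on $x$. Each
$m_{x,d}$ is $1$-Lipschitz in the sup norm, so~\eqref{eq:B} gives
$\|v-v'\|_\infty\le\alpha\|v-v'\|_\infty$, and $v=v'$.

\section{The polyhedral formulation}\label{sec:poly}

We now prove part (ii) of Theorem~\ref{thm:main}, which is the conjunction of the
two propositions below. Nothing in this section is needed to solve
Problem~\eqref{eq:pb}.

\begin{prop}
The output of Algorithm~\ref{alg} gives the value and an optimal strategy of the
polyhedral MaxRank problem.
\end{prop}

\begin{proof}
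Let $(\sigma,\nu,z)\in\mathcal P_x\times Z$, and let $w$ be as in~\eqref{eq:w}.
We apply~\eqref{eq:q}, with $y=m(v)$, to $q=z$ and to $q=w^d/\sigma^d$ whenever
$\sigma^d>0$. This gives
\[
\sum_d\sigma^dc_{x,d}+\big(\alpha\nu+(1-\alpha)z\big)\cdot v\ \ge\
\sum_d\sigma^d\big(c_{x,d}+\alpha\,m_{x,d}(v)+(1-\alpha)\,m_{x,0}(v)\big)\ \ge\
B_x(v).
\]
Conversely, let $(I,J)$ be a greedy action and $d=|J|$. Let $K=J$ if $d\geq1$ and
$K=I$ if $d=0$, and let $e_d$ be the unit mass at $d$. The triple
$(e_d,u(K),u(I))$ lies in $\mathcal P_x\times Z$ and has the same cost and
transitions as $(I,J)$. If $(e_d,u(K))$ is a convex combination, with positive
weights, of points $(\sigma,\nu)$ of $\mathcal P_x$, then each of them has
$\sigma=e_d$ and $\nu$ supported by $K$. Thus $\nu$ is a probability vector on
$k_d$ pages with entries at most $1/k_d$, so $\nu=u(K)$. Hence
$(e_d,u(K))\in\extr(\mathcal P_x)$, and likewise $u(I)\in\extr(Z)$.

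So the polyhedral problem also has dynamic programming operator $B$, with the
same greedy actions, and the proof of Proposition~\ref{prop:verif} applies to it.
\end{proof}

For the last step, we use the max-flow min-cut theorem, in the form: \emph{in a
network with nonnegative rational capacities, the largest value of a flow is the
least capacity of a cut, and a minimum cut can be found in polynomial
time}~\cite{FF,EK}. The equality also holds for real capacities.

\begin{prop}
The polyhedral MaxRank problem is well-described, with $\phi$ polynomial in $n$.
\end{prop}

\begin{proof}
Costs and transitions are rational linear functions of $(\sigma,\nu,z)$. The
convex hull of the action set at $x$ is $\mathcal P_x\times Z$, and $Z$ is given
by $O(n)$ explicit constraints, so we only have to consider $\mathcal P_x$.

A point $(\sigma,\nu)$ of $\mathcal P_x$ consists of two probability vectors,
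which is checked by $O(n)$ further constraints. Given such a pair, form a network
with an arc of capacity $\nu_j$ from the source to each page $j$, an arc of
capacity $\sigma^d/k_d$ from each $j\in F_{x,d}$ to a node $d$, and an arc of
capacity $\sigma^d$ from each node $d$ to the sink. The solutions $w$
of~\eqref{eq:w} are exactly the flows of value~$1$. Among the cuts whose set of
pages on the source side is $S$, the least capacity is
\[
1-\sum_{j\in S}\nu_j+\sum_d\sigma^d\min\Big(1,\frac{|S\cap F_{x,d}|}{k_d}\Big).
\]
Hence $(\sigma,\nu)\in\mathcal P_x$ if and only if
\[
\sum_{j\in S}\nu_j\ \le\
\sum_d\sigma^d\min\Big(1,\frac{|S\cap F_{x,d}|}{k_d}\Big),
\qquad\forall S\subseteq[n].
\]
Each of these linear inequalities has $O(n)$ coefficients of $O(\log n)$ bits,
and a minimum cut exhibits a violated one whenever there is one.
\end{proof}

\end{document}
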